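\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\iso}{iso}
\DeclareMathOperator{\anti}{anti}
\DeclareMathOperator{\RSS}{RSS}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\IIR}{\textsf{I.I.R.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\sc \Large Degrees of Freedom and Optimal Stopping\\ of Iterative Isotone Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Iterative Isotone Regression estimates a univariate function by alternating isotonic and antitonic regressions. Its inventors stop it with the corrected Akaike criterion, taking the number of level sets as degrees of freedom. This number is not the divergence of the estimator, and the rule has so far rested on simulations. We prove that, under Gaussian noise of unknown variance, it is asymptotically optimal, with no smoothness or shape assumption on the signal. The selected iterate has $1+o(1)$ times the loss of the best one, provided that the best normalized loss is large compared with $\log^6 n$ and small compared with $n$. We deduce that, on piecewise monotone functions, this tuning-free estimator does as well, with constant one, as an isotonic regression which is told where the function rises and falls. We also compare it, signal by signal, with total variation denoising. The proofs view each iterate as a taut string in a concave tube.
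\end{abstract}

\section{Introduction}
Suppose that we observe $n$ independent copies of a pair $(X,Y)$ satisfying
\begin{equation}\label{model}
Y=r(X)+\varepsilon,
\end{equation}
where $X$ is uniform on $[0,1]$ and $\varepsilon$ is an independent centered Gaussian variable of unknown variance $\sigma^2$. Sort the design as $x_1<\dots<x_n$, let $y\in\R^n$ be the vector of responses, and put $\theta_i=r(x_i)$. Write $\iso$ and $\anti$ for the Euclidean projections onto the cones of non-decreasing and of non-increasing vectors. The Iterative Isotone Regression (\IIR) of Guyader, J\'egou, N\'emeth and N\'emeth \cite{GJNN} starts from $\hat b^{(0)}=0$ and computes
\begin{equation}\label{iir}
\hat u^{(k)}=\iso(y-\hat b^{(k-1)}),\qquad \hat b^{(k)}=\anti(y-\hat u^{(k)}),\qquad \hat y^{(k)}=\hat u^{(k)}+\hat b^{(k)}.
\end{equation}
Its purpose is to make isotonic regression usable when the shape of $r$ is unknown.

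\medskip

Since $\hat y^{(k)}$ tends to $y$, everything depends on the choice of $k$. Let $p^{(k)}$ be the number of constant pieces, or clusters, of $\hat y^{(k)}$. Four criteria are compared by simulation in \cite{GJNN}. The most successful is the corrected Akaike criterion of Hurvich et al.\ \cite{HST}, in the form
\begin{equation}\label{aicc}
\mathrm{AICc}(k)=\log\frac{\|y-\hat y^{(k)}\|^2}{n}+1+\frac{2(p^{(k)}+1)}{n-p^{(k)}-2}.
\end{equation}
To our knowledge, nothing has been proved about this rule. The consistency theorem of Guyader, Hengartner, J\'egou and Matzner-L{\o}ber \cite{GHJM} concerns a sequence $(k_n)$ which is not explicit and may depend on $r$.

\medskip

Criteria of this kind are classically justified for linear smoothers \cite{Li}. For a nonlinear estimator, Stein's identity \cite{Stein} says that the degrees of freedom are the expected divergence. The divergence equals the number of clusters for isotonic regression \cite{MW} and for total variation denoising \cite{TT}. Bellec and Zhang \cite{BZ} give an oracle inequality for a finite family of Lipschitz estimators selected through their exact divergences, and Flynn et al.\ \cite{FHS} prove the efficiency of AICc for certain penalized estimators. For boosting, the matter is less settled. Hastie \cite{Hastie} observed that the usual trace formula can badly underestimate the degrees of freedom, and B\"uhlmann and Hothorn \cite{BH} proposed the size of the active set instead, on numerical grounds.

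\medskip

Algorithm (\ref{iir}) is a boosting algorithm \cite[Theorem 2]{GJNN}, and $p^{(k)}$ is the size of its active set. It can differ from the divergence by about $n/4$ after a single iteration, so that the results above do not apply. We prove that $p^{(k)}$ is nevertheless the right quantity: simultaneously for all $k$, the error made by using it is of smaller order than the loss, up to a logarithmic remainder (Theorem \ref{th:df}). It follows that the minimizer $\hat k$ of (\ref{aicc}) satisfies
$$\frac{\|\hat y^{(\hat k)}-\theta\|^2}{\inf_k\|\hat y^{(k)}-\theta\|^2}\longrightarrow 1\qquad\text{in probability}$$
for arbitrary signals of polynomial amplitude, whenever the denominator is large compared with $\sigma^2\log^6n$ and small compared with $\sigma^2n$ (Theorem \ref{th:aicc}).

\medskip

We then ask how good the best iterate is. If $r$ is piecewise monotone, with mild regularity at the ends of the pieces, ignorance of the number, the positions and the directions of the pieces costs nothing to first order (Theorem \ref{th:shape} and Corollary \ref{cor:shape}). For general signals, Theorem \ref{th:oracle} is an oracle inequality of the kind known for total variation denoising \cite{DHL,GLCS,OvdG}. It shows that the stopped estimator is minimax, up to logarithms, over bounded variation classes, H\"older classes and well-spaced step functions at once.

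\medskip

Section \ref{sec:geo} develops the deterministic geometry of the iterates. The statistical results are stated in Section \ref{sec:stop} and discussed in Section \ref{sec:disc}. The longer proofs are deferred to the Appendix. Throughout, the noise is Gaussian and the loss is measured at the design points. We have not tried to optimize the powers of the logarithm.

\section{The geometry of the iterates}\label{sec:geo}
For $z\in\R^n$, let $\bar z$ be its mean, $\Delta z_i=z_{i+1}-z_i$, and $Sz(i)=z_1+\dots+z_i$ for $0\le i\le n$. For a function $v$ on $\{0,\dots,n\}$, let $\nabla v=(v(i)-v(i-1))_{1\le i\le n}$. If $v(0)=v(n)=0$, then
\begin{equation}\label{parts}
\sum_{i=1}^{n-1}v(i)\Delta z_i=-\langle\nabla v,z\rangle.
\end{equation}
We write $\chi_I$ for the coordinate projection onto a set of indices $I$, and $\|\cdot\|_1$, $\|\cdot\|_F$ for the nuclear and Frobenius norms. The letters $C$ and $c$ denote positive absolute constants which may change from line to line.

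\medskip

An index $i$ is an \emph{upward knot} of $z$ if $\Delta z_i>0$, and a \emph{downward knot} if $\Delta z_i<0$. The knots cut $\{1,\dots,n\}$ into $p(z)$ clusters. For an interval $B=(s,t]$ we put $\bar B=[s,t]$. A cluster $(s,t]$ is \emph{extremal} if $s$ and $t$ are knots of opposite directions.

A \emph{grid} is a set $T\subset\{0,\dots,n\}$ containing $0$ and $n$. The orthogonal projection $P_T$ averages a vector over each cell of $T$, so that $SP_Tz$ interpolates $Sz$ linearly between the points of $T$. We measure the narrowness of the peaks and troughs of $z$ by
$$H_T(z)=\sum_{B\text{ extremal}}\Big(1+\frac{\dist(\bar B,T)}{|B|}\Big),\qquad \kappa(z)=\sqrt{1+H_{\{0,n\}}(z)}.$$
Note that $\kappa(z)^2\le1+\sum_{B\text{ extremal}}n/|B|\le n^2$.

\medskip

It is convenient to count half-iterations. Let $f_0$ be the constant vector $\bar y$ and let $f_{m+1}=f_m+d_m$, where $d_m=\iso(y-f_m)$ for even $m$ and $d_m=\anti(y-f_m)$ for odd $m$. Theorem 2 and Proposition 1 of \cite{GJNN} state that
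$$\hat u^{(k)}=f_0+d_0+d_2+\dots+d_{2k-2},\qquad \hat b^{(k)}=d_1+d_3+\dots+d_{2k-1},$$
and that $\hat y^{(k)}=f_{2k}$ converges to $y$. Define
$$R_m=(-1)^{m+1}S(y-f_m),\qquad w_m=(-1)^{m+1}Sd_m.$$
Both functions vanish at $0$ and $n$. By the graphical description of isotonic regression \cite{BBBB}, $w_m$ is the least concave majorant of $R_m$. Finally, let $A_{-1}=A_0=\emptyset$, let $A_{m+1}$ be the union of $A_{m-1}$ and of the knots of $d_m$, and put $p_m=p(f_m)$.

\begin{lemma}\label{lem:tube}
For every $m\ge1$:
\begin{enumerate}
\item[(i)] $0\le R_m\le w_m$ and $w_{m+1}\le w_m$.
\item[(ii)] On $A_m$, $R_m=0$ and $w_{m+1}=w_m$. On $A_{m-1}$, $R_m=w_m$.
\item[(iii)] The sets $A_m$ and $A_{m-1}$ are disjoint. The one with odd index is the set of upward knots of $f_m$, and the other is the set of downward knots.
\item[(iv)] Each jump of $f_m$ keeps its sign and does not shrink as $m$ grows. The numbers $p_m$ and $H_T(f_m)$ are non-decreasing in $m$, and so is the number $a_m(I)$ of extremal clusters of $f_m$ contained in an interval $I$.
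\end{enumerate}
\end{lemma}

\begin{proof}
For $m\ge0$ we have $R_{m+1}=w_m-R_m\ge0$. Hence, for $m\ge1$, the concave function $w_m$ majorizes $R_{m+1}$, which gives (i) and also $R_{m+2}=R_m+w_{m+1}-w_m\le R_m$. A least concave majorant touches the function at each of its vertices, so $R_{m+1}$ vanishes at the knots of $d_m$. By induction, $R_m=0$ on $A_m$. The rest of (ii) follows from $A_m\subset A_{m+2}$ and $w_m=R_m+R_{m+1}$.

Suppose that $A_m\cap A_{m-1}=\emptyset$ and that $i\in A_{m+1}\cap A_m$. Then $i$ is a knot of $d_m$, while $w_m(i)=R_m(i)+R_{m+1}(i)=0$. Since $w_m$ is concave and non-negative, it vanishes identically, which is a contradiction. Thus upward and downward increments never meet, and this proves (iii) and the first assertion of (iv). As knots persist with their directions, each extremal cluster of $f_m$ contains an extremal cluster of $f_{m+1}$. This gives the rest of (iv).
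\end{proof}

In other words, $Sf_m$ stays in a tube of concave width $w_m$ and bends only where it touches the boundary. It is a taut string, as in \cite{DK,MvdG}, except that the tube is produced by the algorithm. The dependence of the tube on $y$ is what separates the divergence from $p_m$.

\medskip

Let $P_m$ and $\Pi_m$ be the projections associated with the grids $A_m\cup\{0,n\}$ and $A_m\cup A_{m-1}\cup\{0,n\}$. Thus $\tr\Pi_m=p_m$. Put
$$Q_m=(\Id-P_m)\cdots(\Id-P_0),\qquad E_m=\Pi_mQ_m.$$
The ranges of $P_0,\dots,P_m$ lie in that of $\Pi_m$, so $Q_m$ commutes with $\Pi_m$ and is the identity on its kernel. Moreover, $E_m$ is a contraction and $E_1=0$.

\begin{lemma}\label{lem:jac}
The map $y\mapsto f_m$ is $2$-Lipschitz. Almost everywhere, its Jacobian is $J_m=\Pi_m-E_m$, which has rank at most $p_m$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:tube}, $P_{m+1}(y-f_{m+1})=0$ and $P_{m+1}d_m=d_m$. Therefore $d_m=P_{m+1}(y-f_m)$ and $y-f_m=Q_my$. The map $y\mapsto y-f_m$ is a composition of projections onto convex cones, namely the polar cones, so it is $1$-Lipschitz. The matrix $Q_m$ takes finitely many values, and two Lipschitz maps have the same derivative almost everywhere on a set where they agree. The Jacobian of $f_m$ is thus $\Id-Q_m=\Pi_m(\Id-Q_m)$.
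\end{proof}

The defect $\tr E_m$ can be large. If $n$ is even and $Sy(i)$ is close to $(-1)^{i+1}i(n-i)$, then $A_1$ and $A_2$ consist of the even and of the odd indices. In that case $p_2=n$, whereas $\tr J_2=\tr(P_1+P_2-P_2P_1)=(3n+2)/4$. The next result shows that the defect cannot remain large for long, unless the fit has many narrow extrema.

\begin{proposition}\label{pro:good}
Let $T$ be a grid and $1\le N<m$. There exists $j\in[m-N,m-1]$ such that
$$\|E_j\|_1\le|T|-2+\sqrt{p_m\big(p_m+H_T(f_m)\big)/N}.$$
\end{proposition}

Our last deterministic result describes vectors near which the iterates must pass.

\begin{proposition}\label{pro:track}
Let $g\in\R^n$, and let $\lambda,v$ be functions on $\{0,\dots,n\}$ vanishing at $0$ and $n$. Assume that $|v|\le\lambda$ and that $v=\lambda\sign(\Delta g)$ at the knots of $g$. For each integer $K\ge1$, there exists $k\in(K,2K]$ such that
$$\|\hat y^{(k)}-g\|\le C\big(\|y-g+\nabla v\|+\sqrt K\|\nabla\lambda\|\big)+e^{-K/\kappa(g)^2}\|g-\bar g\|.$$
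\end{proposition}

The first term vanishes, for a suitable $v$, exactly when $g$ is the total variation estimator
\begin{equation}\label{tv}
g_\lambda=\arg\min_g\Big\{\frac12\|y-g\|^2+\sum_{i=1}^{n-1}\lambda(i)|\Delta g_i|\Big\}.
\end{equation}

\section{Optimal stopping of Iterative Isotone Regression}\label{sec:stop}
We first compare the selected iterate with the best one. We then compare the best iterate with estimators which are given information about the signal.

\subsection{Framework, degrees of freedom and efficiency}
We work conditionally on the design, so that $y=\theta+\sigma\xi$, where $\theta\in\R^n$ is arbitrary and $\xi$ is a standard Gaussian vector. Set
$$\nu=n+\|\theta-\bar\theta\|/\sigma,\qquad \ell=\log\nu.$$
For signals of polynomial amplitude, $\ell$ is of order $\log n$. We assume from now on that $n\ge3$ and $\ell^{10}\le c_0n$, where $c_0$ is a sufficiently small absolute constant. In particular, $n$ is large. The normalized losses are
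$$L^{(k)}=\|\hat y^{(k)}-\theta\|^2/\sigma^2,\qquad L^\star=\inf_{k\ge1}L^{(k)}.$$
Our four theorems hold on a single event $\Omega$, defined in Section \ref{sec:event}, whose probability is at least $1-\nu^{-6}$.

\begin{theorem}\label{th:df}
On $\Omega$, for all $k\ge1$,
$$\Big|\frac1\sigma\langle\xi,\hat y^{(k)}-\theta\rangle-p^{(k)}\Big|\le C\ell^{3/2}\big(L^{(k)}+\ell^6\big)^{3/4}.$$
\end{theorem}

Let $\hat k$ minimize (\ref{aicc}) over all the iterations for which the penalty makes sense, that is, those with $p^{(k)}\le n-3$. Almost surely there are finitely many of them. If there are none, set $\hat k=1$. This rule requires neither $\sigma$ nor a preselected range of iterations.

\begin{theorem}\label{th:aicc}
Let $Z=L^\star+\ell^6$. On $\Omega$, if $Z\le cn$, then
$$L^{(\hat k)}\le L^\star+CZ\Big\{\Big(\frac{\ell^6}{Z}\Big)^{1/4}+\Big(\frac Zn\Big)^{1/2}\Big\}.$$
In particular, along any sequence of signals for which $L^\star/\ell^6\to\infty$ and $L^\star/n\to0$ in probability, $L^{(\hat k)}/L^\star\to1$ in probability.
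\end{theorem}

We add three comments.
\begin{enumerate}
\item The expectation of $\sigma^{-1}\langle\xi,\hat y^{(k)}-\theta\rangle$ is, by definition, the number of degrees of freedom of $\hat y^{(k)}$. Theorem \ref{th:df} is thus a pathwise counterpart, for \IIR, of the identity of Meyer and Woodroofe \cite{MW}.
\item If $\sigma$ is known, Theorem \ref{th:df} shows directly that Mallows' criterion $\|y-\hat y^{(k)}\|^2/\sigma^2+2p^{(k)}$ equals $\|\xi\|^2+L^{(k)}$ up to the same error. No condition $Z\le cn$ is then needed.
\item The AIC and BIC criteria considered in \cite{GJNN} have bounded penalties, so they tend to $-\infty$ as $k\to\infty$. They can only be used over a restricted range of iterations. The correction in (\ref{aicc}) is what allows a search over the whole path.
\end{enumerate}

\subsection{The connection with isotonic regression and total variation}
Suppose that $\{1,\dots,n\}$ is divided into $q$ intervals on each of which $\theta$ is monotone. A statistician who knows these intervals and the directions would run an isotonic or an antitonic regression on each of them. We denote the resulting vector by $\check y$.

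\begin{theorem}\label{th:shape}
Let $N\ge1$ be an integer. Assume that each interval has length at least $2N$, and that $\theta$ varies by at most $\sigma\delta$ over its first $2N$ indices and over its last $2N$ indices. Then, on $\Omega$,
$$\inf_k\|\hat y^{(k)}-\check y\|^2\le C\sigma^2\Big\{q(N\delta^2+\ell^2)+\ell^3\sqrt{qn/N}\Big\}.$$
\end{theorem}

\begin{corollary}\label{cor:shape}
In model (\ref{model}), let $r$ be bounded and monotone on each of finitely many intervals dividing $[0,1]$. Jumps are allowed. Assume that, for some $\alpha>0$, $r$ approaches its one-sided limits at each endpoint $t$ at the rate $O(|x-t|^\alpha)$. Then
$$\frac1n\|\hat y^{(\hat k)}-\theta\|^2\le\frac1n\|\check y-\theta\|^2+o_P(n^{-2/3}).$$
\end{corollary}

\begin{proof}
Take $N=\lceil n^{1-2/(3+4\alpha)}\rceil$. The design being uniform, we may take $\delta=O_P((N/n)^\alpha)$. The bound of Theorem \ref{th:shape} is then $O_P(n^{1/(3+4\alpha)}\log^3n)=o_P(n^{1/3})$. For a monotone signal of range $V$, the expected loss of isotonic regression is at most $C\sigma^2\{(nV^2/\sigma^2)^{1/3}+\log(en)\}$ \cite{Zhang}. Hence $\|\check y-\theta\|^2=O_P(n^{1/3})$, and the triangle inequality gives $\sigma^2L^\star\le\|\check y-\theta\|^2+o_P(n^{1/3})$. The remainder in Theorem \ref{th:aicc} is $O_P(n^{1/4}\log^{3/2}n)$.
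\end{proof}

The term $\|\check y-\theta\|^2/n$ is of exact order $n^{-2/3}$ when $r$ has a smooth piece with non-vanishing derivative \cite{Durot}. The stopped estimator therefore matches both the rate and the constant of $\check y$. This is an oracle property in the spirit of the one proved by Mammen and Yu \cite{MY} for additive isotone regression. For signals of arbitrary shape, we have the following inequality.

\begin{theorem}\label{th:oracle}
On $\Omega$,
$$L^\star\le C\inf_{g\in\R^n}\Big\{\frac{\|g-\theta\|^2}{\sigma^2}+\ell^2p(g)+\ell^3\kappa(g)\Big\}.$$
\end{theorem}

\begin{corollary}\label{cor:rates}
On $\Omega$, the bound $L^{(\hat k)}\le C\rho$ holds as soon as $\rho\le cn$, for each of the following values of $\rho$.
\begin{enumerate}
\item[(i)] $\rho=\ell^2p(\theta)+\ell^3\kappa(\theta)+\ell^6$.
\item[(ii)] $\rho=\ell^3(nV^2/\sigma^2)^{\gamma/(\gamma+2)}+\ell^6$, for any $\gamma\ge1$ and $V>0$ such that $\sum_j|\theta_{i_{j+1}}-\theta_{i_j}|^\gamma\le V^\gamma$ along all increasing sequences $(i_j)$.
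\item[(iii)] $\rho=\ell^5\|g_\lambda-\theta\|^2/\sigma^2+\ell^6$, where $g_\lambda$ is given by (\ref{tv}) and $\lambda$ is a fixed non-negative concave function, possibly depending on $\theta$ and $\sigma$. Here a further event of probability at most $\nu^{-20}$ is excluded.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:disc}
The simulations reported in \cite{GJNN} favor AICc among stopping rules, and favor \IIR\ over splines and local polynomials when $r$ is discontinuous. Theorem \ref{th:aicc} accounts for the first finding, since in its range no rule can do asymptotically better than AICc.

\medskip

Corollary \ref{cor:rates} accounts for the second. With $\gamma=1$, part (ii) gives the minimax rate $n^{-2/3}$ over functions of bounded variation, up to logarithms, while linear estimators cannot beat $n^{-1/2}$ on this class \cite{DJ}. With $\gamma=1/s$, it gives the minimax rate $n^{-2s/(2s+1)}$ for H\"older smoothness $s\le1$, again up to logarithms. Constant weights are concave, so part (iii) covers ordinary total variation denoising with the best deterministic penalty for the signal at hand.

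\medskip

It is also suggested in \cite{GJNN} that the method could locate discontinuities. If $\theta$ has $p$ clusters of comparable lengths, then $\kappa(\theta)=O(p)$, and part (i) gives $L^{(\hat k)}=O(p\ell^3+\ell^6)$. A vector which is constant over $h$ points on each side of an isolated jump of size $\delta$ has loss at least $h\delta^2/2$. As in \cite{LSRT}, the fit therefore has a knot within distance $1+2\sigma^2L^{(\hat k)}/\delta^2$ of that jump, provided that the adjacent clusters are longer than this. The fit may have other knots as well.

\medskip

We do not know whether Theorem \ref{th:aicc} remains true under the sole lower condition $L^\star\to\infty$, nor whether it extends to non-Gaussian noise.

\section{Appendix}
\subsection{Proof of Proposition \ref{pro:good}}
Let $g\in\R^n$, let $A'$ be the set of its knots of one direction, and let $A$ be the set of its other knots. For a centered vector $z$, define $Mz$ as the vector which is constant on the clusters of $g$ and satisfies
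$$SMz=Sz\ \text{ on }A',\qquad SMz=0\ \text{ on }A\cup\{0,n\}.$$

\begin{lemma}\label{lem:M}
We have $\|Mz\|\le\kappa(g)\|z\|$ and, for every grid $T$, $\|M(\Id-P_T)\|_F^2\le p(g)+H_T(g)$.
\end{lemma}

\begin{proof}
On a cluster which is not extremal, $Mz$ equals either $0$ or the mean of $z$ over the cluster. On an extremal cluster $B$, with endpoint $x\in A'$, we have $\|\chi_BMz\|^2=Sz(x)^2/|B|$. If $Sz$ vanishes on $T$, then
$$Sz(x)^2\le\dist(x,T)\|z\|^2\le(|B|+\dist(\bar B,T))\|z\|^2.$$
Taking $T=\{0,n\}$ gives the first bound. For the second, each $\chi_BM(\Id-P_T)$ has rank at most one, so its Frobenius norm is its operator norm. We sum the squares of these norms over the clusters.
\end{proof}

By Pythagoras' theorem, $\|Q_j\|_F^2-\|Q_{j+1}\|_F^2=\|P_{j+1}Q_j\|_F^2$. Since $\|Q_m\|_F^2\ge n-p_m$, the sum of these quantities over $j<m$ is at most $p_m$. Hence some $j\in[m-N,m-1]$ satisfies $\|P_{j+1}Q_j\|_F^2\le p_m/N$. As $A_{j-1}\subset A_{j+1}$, we obtain
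$$\|P_{j-1}E_j\|_F^2=\|P_{j-1}Q_j\|_F^2\le p_m/N.$$
Define $M$ from $g=f_j$, with $A=A_j$ and $A'=A_{j-1}$. A vector $z$ in the range of $E_j$ is constant on the clusters of $f_j$ and satisfies $P_jz=0$. Comparing partial sums at the knots shows that $z=MP_{j-1}z$. Therefore
$$E_j=MP_TP_{j-1}E_j+M(\Id-P_T)P_{j-1}E_j.$$
The first matrix on the right has rank at most $|T|-2$. The second has nuclear norm at most $\|M(\Id-P_T)\|_F\|P_{j-1}E_j\|_F$. Now, if a contraction $E$ is written as $F+G$, Weyl's inequality $s_{i+\rank F}(E)\le s_i(G)$ for singular values gives $\|E\|_1\le\rank F+\|G\|_1$. We conclude by Lemma \ref{lem:M} and Lemma \ref{lem:tube}(iv).

\subsection{Proof of Proposition \ref{pro:track}}
We first run the algorithm on the data $g$. Let $z$ be its residual after $m\ge1$ half-iterations, and let $d$ be the next increment. The iterates converge to $g$. By Lemma \ref{lem:tube}(iv), their jumps, and those of $z$, therefore occur only at knots of $g$ and have the signs of the jumps of $g$.

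Let $A'$ be the set of knots of $g$ in the direction of the next projection. Write $z=z'+z''$, where $z'$ is centered and carries the jumps of $z$ on $A'$. Then $z''$ lies in the cone just used, so $\langle z,z''\rangle\le0$. Also $z'$ lies in the next cone, so $\langle z-d,z'\rangle\le0$. By (\ref{parts}) and Lemma \ref{lem:M},
$$\|z\|^2\le\langle d,z'\rangle=\langle Md,z\rangle\le\kappa(g)\|d\|\,\|z\|.$$
Hence $\|z-d\|^2=\|z\|^2-\|d\|^2\le(1-\kappa(g)^{-2})\|z\|^2$. If $u^{(k)},b^{(k)}$ denote the sequences (\ref{iir}) for the data $g$, it follows that
\begin{equation}\label{linear}
\|u^{(k)}+b^{(k)}-g\|\le e^{-K/\kappa(g)^2}\|g-\bar g\|\qquad\text{for }k>K.
\end{equation}

Next we compare the two runs by a telescoping inequality, of the type usual for first-order methods (see \cite{PZTT} for its use in statistics). Put $\alpha_k=\hat u^{(k)}-u^{(k)}$, $\beta_k=\hat b^{(k)}-b^{(k)}$ and $h_k=\alpha_k+\beta_k$. Projections onto convex sets are firmly nonexpansive, so
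$$\|\alpha_k\|^2\le\langle y-g-\beta_{k-1},\alpha_k\rangle,\qquad\|\beta_k\|^2\le\langle y-g-\alpha_k,\beta_k\rangle.$$
Adding these inequalities and dropping the term $\|\alpha_k+\beta_{k-1}\|^2$, we get
\begin{equation}\label{fejer}
\|h_k\|^2+\|\beta_k\|^2-\|\beta_{k-1}\|^2\le2\langle y-g,h_k\rangle.
\end{equation}
We have $\Delta\alpha_k\ge0$ outside the upward knots of $g$, and $\Delta\beta_k\le0$ outside its downward knots. Checking separately upward knots, downward knots and other indices, we find $v\Delta h_k\le\lambda\Delta(\alpha_k-\beta_k)$ everywhere. With $e=\|y-g+\nabla v\|$ and $\mu=\|\nabla\lambda\|$, identity (\ref{parts}) then gives
$$\langle y-g,h_k\rangle\le e\|h_k\|+\mu\|h_k-2\beta_k\|.$$
Setting $\Gamma=2(e+\mu)^2$, we deduce from (\ref{fejer}) that
$$\tfrac12\|h_k\|^2+\|\beta_k\|^2-\|\beta_{k-1}\|^2\le\Gamma+4\mu\|\beta_k\|.$$
Let $\beta^\star=\max_{k\le2K}\|\beta_k\|$. Since $\beta_0=0$, summation yields $(\beta^\star)^2\le2K(\Gamma+4\mu\beta^\star)$, whence $\mu\beta^\star\le C(\Gamma+K\mu^2)$. A second summation gives $\sum_{k\le2K}\|h_k\|^2\le CK(\Gamma+K\mu^2)$. So some $k\in(K,2K]$ satisfies $\|h_k\|^2\le C(e^2+K\mu^2)$, and (\ref{linear}) completes the proof.

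\subsection{Construction of the event $\Omega$}\label{sec:event}
By scaling, we assume in the rest of the paper that $\sigma=1$. We need an exponential version of Stein's identity. It comes from the Gaussian change of variables formula (see \cite{Ramer}); the corresponding variance identity is in \cite{BZ}.

\begin{lemma}\label{lem:stein}
Let $h:\R^n\to\R^n$ be $2$-Lipschitz, with Jacobian $J$. With probability at least $1-\nu^{-20}$, either $\|h(\xi)\|>\nu^2$ or
$$|\langle\xi,h(\xi)\rangle-\tr J(\xi)|\le C\sqrt{\ell\big(\|h(\xi)\|^2+\rank J(\xi)+\ell\big)}.$$
\end{lemma}

\begin{proof}
For $|t|\le1/4$, the map $x\mapsto x+th(x)$ is a bi-Lipschitz bijection of $\R^n$. Changing variables in the Gaussian integral gives
$$\E\big[\det(\Id+tJ)\exp(-t\langle\xi,h\rangle-t^2\|h\|^2/2)\big]=1.$$
The matrix $tJ$ has at most $\rank J$ non-zero eigenvalues. Each such eigenvalue $z$ satisfies $|z|\le2|t|\le1/2$, hence $|\log(1+z)-z|\le4t^2$. Thus $\log\det(\Id+tJ)\ge t\tr J-4t^2\rank J$. Apply Markov's inequality at level $\nu^{24}$ for $t=\pm1/i$ and all integers $4\le i\le\nu^3$. With the stated probability, for all these $i$,
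$$|\langle\xi,h\rangle-\tr J|\le(\|h\|^2/2+4\rank J)/i+24\ell i.$$
It remains to optimize in $i$.
\end{proof}

Let $\Omega$ be the event on which the following five properties hold.
\begin{enumerate}
\item[($\Omega_1$)] $|\,\|\xi\|^2-n|\le C\sqrt{n\ell}$ and $\min_i|\Delta y_i|\ge\nu^{-8}$.
\item[($\Omega_2$)] $|\langle\xi,z\rangle|\le C\sqrt{\ell q}\,\|z\|$ whenever $z$ is monotone on each of $q$ intervals dividing $\{1,\dots,n\}$.
\item[($\Omega_3$)] $|\langle\xi,g-\theta\rangle|\le C\sqrt{\ell p(g)}\,\|g-\theta\|$ for all $g\in\R^n$.
\item[($\Omega_4$)] If $Sy$ is within $\omega$ of an affine function on $[s,t]$, then $t-s\le C\ell(1+\omega^2)$.
\item[($\Omega_5$)] For all intervals $I$ and all $1\le m\le\nu^4$,
$$|\langle\xi,\chi_I(f_m-\theta)\rangle-\tr(\chi_IJ_m)|\le C\sqrt{\ell\big(\|\chi_I(f_m-\theta)\|^2+p_m+\ell\big)}.$$
\end{enumerate}
We check that, for $C$ large, each property costs a probability of at most $2\nu^{-7}$.

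Property ($\Omega_1$) follows from the chi-square tail bound and from the bound $(4\pi)^{-1/2}$ on the density of $\Delta y_i$. Since $\|y-f_m\|\le\|y-\bar y\|$, it implies that $\|f_m-\theta\|\le2\nu$ for all $m$. Then ($\Omega_5$) follows from Lemmas \ref{lem:jac} and \ref{lem:stein} by a union bound.

For ($\Omega_2$), let $\xi_I$ be the restriction of $\xi$ to an interval $I$. The supremum of $\langle\xi_I,z\rangle$ over non-decreasing $z$ with $\|z\|\le1$ is $\|\iso(\xi_I)\|$. This is a $1$-Lipschitz function of $\xi$, with second moment $\sum_{i\le|I|}1/i$ \cite{ALMT}. By Gaussian concentration, $\|\iso(\pm\xi_I)\|\le C\sqrt\ell$ for all $I$, and the Cauchy--Schwarz inequality concludes.

For ($\Omega_3$), let $\theta^q$ be a vector closest to $\theta$ among those with at most $q$ clusters. By a union bound, $|\langle\xi,\theta^q-\theta\rangle|\le C\sqrt\ell\|\theta^q-\theta\|$ for all $q$. If $q=p(g)$, then $\|\theta^q-\theta\|\le\|g-\theta\|$, and we apply ($\Omega_2$) to $g-\theta^q$.

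For ($\Omega_4$), fix integers $s\ge0$ and $h\ge1$. The second differences $Sy(x+2h)-2Sy(x+h)+Sy(x)$, for $x=s,s+2h,\dots$, are independent Gaussian variables of variance $2h$. Each lies in $[-\sqrt h,\sqrt h]$ with probability at most $\pi^{-1/2}$. By a union bound, there is no pair $(s,h)$ for which the first $C\ell$ of them all lie there. Taking $h=1+\lfloor16\omega^2\rfloor$ gives ($\Omega_4$).

\medskip

We work on $\Omega$ from now on. By ($\Omega_2$), $|\sum_{i\in I}\xi_i|\le C\sqrt{\ell|I|}$ for every interval $I$. Consequently, there is an absolute constant $C_1$ such that, for every grid $T$ and every $i$,
\begin{equation}\label{bridge}
|S(\xi-P_T\xi)(i)|\le C_1\sqrt{\ell\dist(i,T)}.
\end{equation}

\subsection{Proof of Theorem \ref{th:df}}
The plan is to apply Stein's identity at nearby times when the defect is small, one earlier and one later, and then to use the monotonicity of $p_m$. Put
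$$L_m=\|f_m-\theta\|^2,\quad D_m=\langle\xi,f_m-\theta\rangle,\quad\Lambda(g)=\|g-\theta\|^2+\ell p(g),\quad\Lambda_m=\Lambda(f_m).$$
We first show that a fit with many narrow extrema has a large loss. Say that $g$ is \emph{taut} in a non-negative concave function $w$ if $|S(y-g)|\le w$ and if $|\sum_{i\in B}(y_i-g_i)|\ge\min_{\bar B}w$ for each extremal cluster $B$ of $g$. By Lemma \ref{lem:tube}, $f_m$ is taut in $w_m$ for $m\ge1$.

\begin{lemma}\label{lem:taut}
If $g$ is taut in $w$, then
\begin{equation}\label{energy}
\sum_{B\ \mathrm{extremal}}\frac{\min_{\bar B}w^2}{|B|}\le C\Lambda(g).
\end{equation}
For each integer $K\ge1$, there is a grid $T$ with $|T|-2\le p(g)/K$ and $H_T(g)\le CK\ell\Lambda(g)$. Moreover, $\kappa(g)\le C\Lambda(g)$.
\end{lemma}

\begin{proof}
Each term in (\ref{energy}) is at most $|B|^{-1}(\sum_B(y_i-g_i))^2\le2\|\chi_B(g-\theta)\|^2+C\ell$, which proves that inequality.

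Let $T$ consist of $0$, $n$ and every $K$th knot of $g$. Given an extremal cluster $B$, let $x$ be an endpoint at which $w$ attains its minimum over $\bar B$. Suppose that $x\le n/2$, the other case being symmetric. By concavity, $w\le2w(x)$ on $[0,x]$. Since $Sg$ is affine on each cluster, ($\Omega_4$) shows that the clusters to the left of $x$ have length at most $C\ell(1+w(x)^2)$. Hence $\dist(x,T)\le CK\ell(1+w(x)^2)$, and the bound on $H_T(g)$ follows from (\ref{energy}). For $K=p(g)$ we have $T=\{0,n\}$ and $K\ell\le\Lambda(g)$, which gives the last assertion.
\end{proof}

We combine this lemma with Proposition \ref{pro:good}, using $p_m\le\Lambda_m/\ell$ and $K=\lceil(N/\ell^2)^{1/3}\rceil$. For $\ell^2\le N<m$, we obtain a time $j\in[m-N,m-1]$ such that
\begin{equation}\label{goodtime}
\|E_j\|_1\le C\Lambda_m\Big(\frac1{K\ell}+\sqrt{\frac KN}\Big)\le\frac{C\Lambda_m}{(N\ell)^{1/3}}.
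\end{equation}

The fit may change a great deal between times $j$ and $m$, so we have to localize. Let ${\cal W}$ be the set of cells of the grid formed by $0$, $\lfloor n/2\rfloor$, $n$ and the points $2^i$, $n-2^i$ with $1\le2^i\le n/2$. It has at most $C\ell$ elements. Apart from the two end singletons, each $I=(s,t]\in{\cal W}$ satisfies $|I|\le\min(s,n-t)$. For such a cell and any non-negative concave $w$, this implies
\begin{equation}\label{harnack}
\max_{\bar I}w\le2\min_{\bar I}w,\qquad\|\chi_I\nabla w\|\le|I|^{-1/2}\max_{\bar I}w.
\end{equation}
On each cell, either the defect is small or the algorithm moves slowly.

\begin{lemma}\label{lem:local}
Let $I\in{\cal W}$ and $m,N\ge1$.
\begin{enumerate}
\item[(a)] $|\tr(\chi_IE_m)|\le2a_m(I)+6$.
\item[(b)] If $\max(1,m-N)\le j<m$ and $a_{j+1}(I)\ge2N$, then $\|\chi_Id_i\|\le C\sqrt{\Lambda_m}/N$ for all $i\ge j$.
\end{enumerate}
\end{lemma}

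\begin{proof}
(a) Let $z$ be in the range of $E_m$. Then $\chi_Iz$ is determined by the values of $Sz$ at the endpoints of the clusters of $f_m$ which meet $I$. We can write $z=z'-P_mz'$ with $P_{m-1}z'=0$. So $Sz=0$ on $A_m\cup\{0,n\}$ and $Sz=-SP_mz'$ on $A_{m-1}$. The function $SP_mz'$ is affine along each run of consecutive knots belonging to $A_{m-1}$, and at most $a_m(I)+3$ runs are involved. The contraction $\chi_IE_m$ therefore has rank at most $2a_m(I)+6$.

(b) Here $I$ is not a singleton, and $\bar I$ contains points $t_{-N}<\dots<t_N$ lying alternately in $A_j$ and $A_{j+1}$. For $i\ge j$, the set $A_i$ contains one of any two consecutive points of this sequence, and $w_{i+1}=w_i$ there. Let $\mu=\min_{\bar I}w_j$. By concavity and induction on $s$,
$$w_{j+s}\ge\mu\quad\text{on }[t_{s-N},t_{N-s}],\qquad0\le s\le N.$$
In particular $w_m(t_0)\ge\mu$, so $w_m\ge\mu/2$ on $\bar I$. The cell $I$ contains at least $2N$ extremal clusters of $f_m$, and the inverses of their lengths add up to at least $4N^2/|I|$. By (\ref{energy}), $\mu^2N^2/|I|\le C\Lambda_m$. Finally, $w_i\le w_j\le2\mu$ on $\bar I$ for $i\ge j$, and we apply (\ref{harnack}) to $d_i=\pm\nabla w_i$.
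\end{proof}

\noindent\emph{Step 1: the number of clusters is controlled by the loss.} We show that
\begin{equation}\label{pbound}
p_m\le C\ell(L_m+\ell^4)\qquad\text{for }1\le m\le2\nu^3.
\end{equation}
Since $\langle y-f_j,d_j\rangle=\|d_j\|^2$ and $d_j$ is monotone, ($\Omega_2$) gives
\begin{equation}\label{growth}
L_{j+1}=L_j-\|d_j\|^2+2\langle\xi,d_j\rangle\le L_j+C\ell.
\end{equation}
Take $N=\lceil C_2\ell^2\rceil$, with $C_2\ge1$ so large that the right-hand side of (\ref{goodtime}) is at most $\Lambda_m/(4\ell)$. As $1\le p_j\le n$, there is a time $m'=m+iN$, with $1\le i\le\lceil\log_2n\rceil$, such that $p_{m'}\le2p_{m'-N}$. By (\ref{growth}), all the losses between times $m$ and $m'$ are at most $L'=L_m+C\ell^4$. Applying (\ref{goodtime}) at time $m'$, we find $j\in[m'-N,m'-1]$ with $\|E_j\|_1\le L'+p_j/2$. Since $p_j=\tr J_j+\tr E_j$, properties ($\Omega_3$) and ($\Omega_5$) yield
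$$p_j/2\le L'+C\sqrt{\ell p_jL'}+C\sqrt{\ell(L'+p_j+\ell)}.$$
Hence $p_m\le p_j\le C\ell L'$, which is (\ref{pbound}).

\medskip

\noindent\emph{Step 2: choice of the comparison times.} Fix $2\le m\le\nu^3$, and put
$$W=\ell^2(L_m+\ell^6),\qquad N=\lceil W^{3/4}/\ell\rceil.$$
We must prove that $|D_m-p_m|\le CW^{3/4}$. We have $\ell^2\le N\le\nu^3$ and, since $W\ge\ell^8$, $N\ell\le2W/\ell^2$. By (\ref{pbound}) and (\ref{growth}), both $\Lambda_m$ and $\Lambda_{m+N}$ are at most $CW$. Thus (\ref{goodtime}) provides times $j_-\in[m-N,m-1]$ and $j_+\in[m,m+N-1]$ such that $\|E_{j_\pm}\|_1\le CW^{3/4}$. If $m\le N$, we take $j_-=1$.

We attach a time $j(I)$ to each cell $I\in{\cal W}$ in two ways.
\begin{itemize}
\item \emph{Backward:} $j(I)$ is the largest $j\in[j_-,m]$ with $a_j(I)<2N$, and $j(I)=j_-$ if there is none.
\item \emph{Forward:} $j(I)=m$ if $a_m(I)<2N$, and $j(I)=j_+$ otherwise.
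\end{itemize}
For any matrix $E$, $\sum_I|\tr(\chi_IE)|\le\|E\|_1$. Together with Lemma \ref{lem:local}(a), this gives, for both choices,
\begin{equation}\label{defect}
\sum_I|\tr(\chi_IE_{j(I)})|\le\|E_{j_\pm}\|_1+CN\ell\le CW^{3/4}.
\end{equation}

\noindent\emph{Step 3: conclusion.} If $j(I)\ne m$, Lemma \ref{lem:local}(b) applies, with $j=j(I)$ in the backward case and $j=m-1$ in the forward case. So the increments $\chi_Id_i$ made between times $j(I)$ and $m$, of which there are at most $N$, have norms adding up to at most $C\sqrt W$. They are monotone on $I$. Using ($\Omega_2$), we get
$$\|\chi_I(f_{j(I)}-\theta)\|^2\le CW,\qquad|\langle\xi,\chi_I(f_m-f_{j(I)})\rangle|\le C\sqrt{\ell W}.$$
Also $p_{j(I)}\le p_{m+N}\le CW$. We apply ($\Omega_5$) on each cell at time $j(I)$, sum over the cells, and use (\ref{defect}):
$$\Big|D_m-\sum_I\tr(\chi_I\Pi_{j(I)})\Big|\le CW^{3/4}+C\ell\sqrt{\ell W}\le CW^{3/4}.$$
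The projections $\Pi_j$ increase with $j$. The sum on the left is therefore at most $p_m$ for the backward choice and at least $p_m$ for the forward choice. This proves that $|D_m-p_m|\le CW^{3/4}$.

It remains to treat $m=2k>\nu^3$. By (\ref{linear}) with $g=y$, we then have $\|y-f_m\|<\nu^{-8}/2$. Property ($\Omega_1$) gives $p_m=n$, $|D_m-n|\le C\sqrt{n\ell}$ and $L_m\ge n/2$, so the bound holds in this case too.

\subsection{Proof of Theorem \ref{th:aicc}}
Minimizing (\ref{aicc}) amounts to minimizing
$$G_k=\RSS\cdot\exp\Big(\frac{2(p+1)}{n-p-2}\Big)-\|\xi\|^2,$$
where $\RSS=\|y-\hat y^{(k)}\|^2=\|\xi\|^2+L-2D$, with $p=p^{(k)}$, $L=L^{(k)}$ and $D=D_{2k}$. Put $a=p/n$, $Z_k=L+\ell^6$ and $\tau(z)=\ell^{3/2}z^{3/4}$. We know that $|D-p|\le C\tau(Z_k)$ and $D^2\le L\|\xi\|^2$.

\medskip

\noindent\emph{Iterates with a small loss.} Suppose that $Z_k\le c_1n$, and put $z=\sqrt{Z_k/n}$. Then $a\le Cz$, so $a\le1/4$ if $c_1$ is small. The exponential equals $1+2a+4a^2+O(z^3+1/n)$, and $\RSS=\|\xi\|^2+L-2p+O(\tau(Z_k))$. In the product, the terms $2a\|\xi\|^2-2p$ and $4a^2\|\xi\|^2-4ap$ are $O(\sqrt{\ell Z_k})$ by ($\Omega_1$). We are left with
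\begin{equation}\label{expansion}
|G_k-L|\le C\tau(Z_k)+CZ_k\sqrt{Z_k/n}.
\end{equation}
We fix $c_1$ so small that the last term is also at most $Z_k/4$.

\medskip

\noindent\emph{Iterates with a large loss.} Suppose that $Z_k>c_1n$ and $p\le n-3$. We claim that $G_k\ge c_2n$ for an absolute constant $c_2>0$, provided that $c_0$ is small enough. If $L\ge9n$, then $\RSS\ge3n$ and the claim is clear. Otherwise $x=L/n$ lies in $[c_1/2,9]$, and $|D/n-a|\le C\eta$, where $\eta=(\ell^6/n)^{1/4}\le c_0^{1/4}$.

Assume first that $a\le9/10$. Then $x\ge a^2-C\eta$ and
$$G_k/n\ge F(a,x)-C\eta,\qquad F(a,x)=\big((1-a)^2+x-a^2\big)e^{2a/(1-a)}-1.$$
We have $(1-a)^2e^{2a/(1-a)}>1$ for $a>0$, and $F(0,x)=x$. So the continuous function $F$ has a positive minimum on the compact set $\{0\le a\le9/10,\ \max(a^2,c_1/2)\le x\le9\}$. The claim follows for small $c_0$.

Assume now that $d=n-p<n/10$. The exponential factor is at least $e^{n/d}$, and
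$$\|\xi\|\sqrt{\RSS}\ge\langle\xi,y-\hat y^{(k)}\rangle=\|\xi\|^2-D\ge d-C_3\eta n.$$
If $d\ge2C_3\eta n$, then $\RSS\ge d^2/(8n)$, and $\RSS e^{n/d}\ge3n$ because $n/d>10$. If $d<2C_3\eta n$, then $n/d\ge20\ell$ because $\ell^{10}\le c_0n$. As some cluster contains two points, ($\Omega_1$) gives $\RSS\ge\nu^{-16}/2$, and again $\RSS e^{n/d}\ge3n$. The claim is proved.

\medskip

\noindent\emph{Conclusion.} Let $Z\le cn$ with $c$ small. Since $L^{(k)}\to\|\xi\|^2$, the infimum $L^\star$ is attained at some $k^\star$. This iterate has a small loss, so $p^{(k^\star)}\le n/4$ and $G_{\hat k}\le G_{k^\star}\le CZ<c_2n$. By the claim, $Z_{\hat k}\le c_1n$, and (\ref{expansion}) holds at $\hat k$. Young's inequality gives $C\tau(Z_{\hat k})\le Z_{\hat k}/4+C'\ell^6$, whence $Z_{\hat k}\le CZ$. Using (\ref{expansion}) once more, at $\hat k$ and at $k^\star$, we obtain $L^{(\hat k)}\le L^\star+C\tau(Z)+CZ\sqrt{Z/n}$, as required.

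\subsection{Proofs of Theorems \ref{th:shape} and \ref{th:oracle}}
Suppose that $\theta$ is non-decreasing on an interval $B=(s,t]$, and that the isotonic regression of $(y_i)_{i\in B}$ is a constant $\mu$. The averages of $y$ over initial segments of $B$ are then at least $\mu$, and those over final segments are at most $\mu$. Hence
$$-C\sqrt{\ell/(i-s)}\le\theta_i-\mu\le C\sqrt{\ell/(t-i+1)}\qquad\text{for }i\in B.$$
Let $\psi_B(i)=\sum_{s<j\le i}(y_j-\mu)$. This is the difference between $Sy$ and its chord over $\bar B$, and $S\theta$ lies below its own chord. Using (\ref{bridge}), we obtain
\begin{equation}\label{free}
\sum_{i\in B}(\theta_i-\mu)^2\le C\ell^2,\qquad0\le\psi_B(i)\le C_1\sqrt{\ell\dist(i,\{s,t\})}.
\end{equation}
Call a cluster $B$ of a vector $g$ \emph{free} if it is as above, with $g=\mu$ on $B$, and if both of its endpoints are upward knots of $g$. We also call it free in the symmetric, non-increasing, situation.

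\begin{lemma}\label{lem:free}
Let $\|g-\bar g\|\le\nu^2$, and let $U$ be a union of $q$ clusters of $g$, all the other clusters being free. Then
$$\inf_k\|\hat y^{(k)}-g\|^2\le C\big\{\|\chi_U(g-\theta)\|^2+\ell^2q+\ell^3\kappa(g)\big\}.$$
\end{lemma}

\begin{proof}
We construct the functions required by Proposition \ref{pro:track}. The interpolation of signs used below is borrowed from the analysis of total variation denoising \cite{DHL,OvdG}.

Write $\kappa=\kappa(g)$. Cutting each cell of ${\cal W}$ into at most $\lceil\kappa\rceil$ nearly equal parts, we get a grid $T_0$ with $|T_0|\le C\kappa\ell$ and $\dist(i,T_0)\le\min(i,n-i)/\kappa$. We add to $U$ the free clusters which have a point of $T_0$ strictly between their endpoints. By (\ref{free}), this increases the asserted bound by at most $C\kappa\ell^3$. Let $T$ be the union of $T_0$ and of the endpoints of the clusters in $U$, so that $|T|\le C(q+\kappa\ell)$. Set
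$$\lambda(i)=C_1\sqrt{\ell\min(i,n-i)/\kappa},\qquad\omega(i)=C_1\sqrt{\ell\dist(i,T)}\le\lambda(i).$$
Since $(\sqrt i-\sqrt{i-1})^2\le1/i$, we have $\|\nabla\lambda\|^2\le C\ell^2/\kappa$ and $\|\nabla\omega\|^2\le C\ell^2|T|$.

Let $\phi$ equal $\sign(\Delta g)$ at the knots of $g$, be affine between them, and be constant on the first and last clusters. If $g$ is constant, take $\phi=0$. Define
$$v=\begin{cases}\phi(\lambda-\omega)-S(\xi-P_T\xi)&\text{on }\bar B,\text{ for the clusters }B\subset U,\\ \phi\lambda-\psi_B&\text{on }\bar B,\text{ for the other clusters.}\end{cases}$$
Both formulas give $\phi\lambda$ at the endpoints. In the first case, $|v|\le\lambda$ by (\ref{bridge}). In the second, $\phi=\pm1$ is constant and $0\le\phi\psi_B\le\lambda$ by (\ref{free}), so again $|v|\le\lambda$.

The vector $y-g+\nabla v$ equals $\pm\nabla\lambda$ outside $U$, and $\theta-g+P_T\xi+\nabla[\phi(\lambda-\omega)]$ on $U$. We have $\|P_T\xi\|^2\le C\ell|T|$. Moreover, $|\nabla\phi|$ is $2/|B|$ on an extremal cluster $B$ and $0$ elsewhere, so
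$$\|\nabla[\phi(\lambda-\omega)]\|^2\le C\Big(\|\nabla\lambda\|^2+\|\nabla\omega\|^2+\sum_{B\text{ extremal}}\frac{\max_{\bar B}\lambda^2}{|B|}\Big)\le C(\ell^2|T|+\ell\kappa).$$
Proposition \ref{pro:track} with $K=\lceil2\kappa^2\ell\rceil$ gives the result.
\end{proof}

Theorem \ref{th:oracle} is the case $U=\{1,\dots,n\}$. Indeed, since $L^\star\le4\nu^2$, only the vectors with $\|g-\theta\|\le\nu$ need to be considered.

\medskip

For Theorem \ref{th:shape}, we flatten $\check y$ near the ends of the pieces. On each of the $q$ intervals $(s,t]$, let $g=\check y_{s+N}$ on $(s,s+N]$, let $g=\check y_{t-N+1}$ on $(t-N,t]$, and let $g=\check y$ in between. If $\theta$ is non-decreasing there, the min-max formula \cite{BBBB} reads
$$\check y_i=\max_{s<j\le i}\ \min_{i\le j'\le t}\ \frac{y_j+\dots+y_{j'}}{j'-j+1}.$$
Choosing $j=s+1$, and then $j'=s+2N$, we find for $s<i\le s+N$
$$\theta_{s+1}-C\sqrt{\ell/(i-s)}\le\check y_i\le\theta_{s+2N}+C\sqrt{\ell/N}.$$
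The other ends are treated in the same way. On each of the $2q$ end segments, both $\check y$ and $g$ are thus within squared distance $C(N\delta^2+\ell^2)$ of $\theta$.

Let $U$ be the union of the clusters of $g$ which contain an end segment. The other clusters are free. Outside the end segments, $U$ is covered by at most $2q$ clusters of the separate monotone regressions, and (\ref{free}) applies to each of them. Therefore
$$\|g-\check y\|^2+\|\chi_U(g-\theta)\|^2\le Cq(N\delta^2+\ell^2).$$
Every extremal cluster of $g$ contains an end segment, so $\kappa(g)^2\le1+2qn/N$. Finally, the coordinates of $g$ lie between the extreme values of $y$, so $\|g-\bar g\|\le\nu^2$. Lemma \ref{lem:free} concludes the proof.

\subsection{Proof of Corollary \ref{cor:rates}}
By Theorem \ref{th:aicc}, it is enough to show that $L^\star\le C\rho$. For (i), take $g=\theta$ in Theorem \ref{th:oracle}.

\medskip

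For (ii), choose $\delta$ so that $n\delta^2=(V/\delta)^\gamma$. This common value is $q=(nV^2)^{\gamma/(\gamma+2)}$. Let $i_0=1$, let $i_{j+1}$ be the first index $i>i_j$ with $|\theta_i-\theta_{i_j}|>\delta$, and let $g^0$ equal $\theta_{i_j}$ from $i_j$ until the next such index. Then
$$\|g^0-\theta\|^2\le q,\qquad p(g^0)\le1+q,\qquad\sum_i|\Delta g^0_i|\le\delta q.$$
Let $g$ minimize $\frac12\|g^0-g\|^2+\delta^{-1}\sum_i|\Delta g_i|$, so that $\|g-g^0\|^2\le2q$. Averaging over the clusters of $g^0$ increases neither term, hence $p(g)\le1+q$. By the optimality conditions, $|\sum_{i\in B}(g^0_i-g_i)|=2/\delta$ on each extremal cluster $B$ of $g$. Therefore $\sum_B4/(\delta^2|B|)\le2q$ and $\kappa(g)^2\le1+q^2$. Theorem \ref{th:oracle} gives $L^\star\le C\ell^3(1+q)$.

\medskip

For (iii), put $L=\|g_\lambda-\theta\|^2$ and $p=p(g_\lambda)$. Since $\|y-g_\lambda\|\le\|y-\bar y\|$, we have $L\le4\nu^2$. The optimality conditions of (\ref{tv}) state that $y-g_\lambda$ is centered, that $|S(y-g_\lambda)|\le\lambda$, and that $S(y-g_\lambda)=-\lambda\sign(\Delta g_\lambda)$ at the knots. So $g_\lambda$ is taut in $\lambda$. They also show that, for a fixed sign pattern, $g_\lambda$ is the vector of cluster means of $y$ plus a fixed vector. The Jacobian of the $1$-Lipschitz map $y\mapsto g_\lambda$ is thus almost everywhere a projection of rank $p$. Outside an event of probability $\nu^{-20}$, Lemma \ref{lem:stein} and ($\Omega_3$) give
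$$p\le C\sqrt{\ell pL}+C\sqrt{\ell(L+p+\ell)},$$
whence $p\le C\ell(L+1)$. By Lemma \ref{lem:taut}, $\kappa(g_\lambda)\le C\ell^2(L+1)$. Theorem \ref{th:oracle}, applied with $g=g_\lambda$, yields $L^\star\le C\ell^5(L+1)$.

\end{document}
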